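# SOR WITH REPEATED COLUMNS: SQUARE-ROOT ACCELERATION FOR ARBITRARY LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive over-relaxation (SOR) method for least squares problems is analysed when the columns may be visited in any order, with repetitions. Let $A$ have $n$ columns of unit length, rank $d$ and smallest positive singular value $\sigma$, and put $\kappa_F=\sqrt n/\sigma$. For every such $A$ and an explicit constant relaxation parameter $\omega$, some sequence of $O(d\kappa_F\log(2d/\varepsilon))$ single-column steps reduces the error in the energy seminorm by the factor $\varepsilon$ for all right-hand sides. Thus the linear dependence on $1/\sigma$ in Young's theory needs no structural assumption on $A$. When $(2-\omega)\kappa_F$ is small, the asymptotic rate nearly attains Kahan's determinant bound. For full column rank, worst-case bounds are given that are sharp up to a constant for one right-hand side, and up to $\log^2 n$, in terms of $\|A^\dagger\|_F$, for all right-hand sides. The sequences are long and are constructed using $A^\dagger$, so the results show what SOR can attain and do not provide a faster solver.

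**Key words.** least squares problems, SOR method, relaxation parameter, ordering, inner iteration, Kaczmarz's method, GMRES method

**AMS subject classifications.** 65F08, 65F10, 65F20

## 1. Introduction.

We are concerned with the least squares problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|_2, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has arbitrary rank $d$ and no zero column. Its solutions are those of

$$A^TAx=A^Tb. \tag{1.2}$$

The NR-SOR method performs SOR on (1.2), using one column of $A$ per step. Column scaling does not alter its residuals, so we assume throughout that the columns $a_1,\dots,a_n$ have unit length. Let $\sigma_1\ge\dots\ge\sigma_d=\sigma$ be the positive singular values of $A$, and put

$$\kappa_F=\|A\|_F\|A^\dagger\|_2=\sqrt n/\sigma\ge1 .$$

Morikuni and Hayami [7], [8] introduced NR-SOR as an inner-iteration preconditioner for the BA-GMRES method. They tuned the relaxation parameter $\omega$ numerically, and pointed out that the theory of the optimal $\omega$ covers only special square matrices [7, section 4.3]. They also found that the inner iteration has to be the same linear map in every outer iteration [7, section 2.2].

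The classical theory is due to Young [16]. If $A^TA$ is nonsingular and consistently ordered, the convergence factor per sweep equals $\omega-1$ whenever

$$\frac{2}{1+\sigma\sqrt{2-\sigma^2}}\le\omega<2 .$$

Over-relaxation then lowers the number of sweeps from order $\sigma^{-2}$ to order $\sigma^{-1}$. Kahan [4] showed that the factor is never below $|\omega-1|$. Extensions of Young's theory to other special classes, such as $p$-cyclic and Stieltjes matrices, are described in [14].

For general matrices, the bounds that we know of are all quadratic in $1/\sigma$. Independent random steps need $O(\kappa_F^2\log(1/\varepsilon))$ steps to reduce the error by $\varepsilon$ in mean square [12], [6]. Random and optimized permutations were analysed by Oswald and Zhou [9], and recent bounds for the cyclic order are given in [13], [17]. Random steps with $\omega=2$ were studied in [11]. A count of $O((n/\sigma)\log(1/\varepsilon))$ is available if the method is changed by adding momentum [5].

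In this paper, we show that SOR itself attains linear dependence on $1/\sigma$ for every matrix. The steps are unchanged and $\omega$ is constant. We only replace the sweep by a *schedule*, which is a finite sequence of column indices in which repetitions are allowed. For $1<\omega<2$, put

$$q=\omega-1,\qquad \tau=\log(1/q),$$

so that $\tau\approx2-\omega$ for $\omega$ near 2. Our main result (Theorem 4.1) states that if $s=\tau\kappa_F\le1/50$, then the least number $T$ of steps that reduces the error by $\varepsilon\in(0,1)$ for all right-hand sides satisfies

$$\frac d\tau\log\frac1\varepsilon\ \le\ T\ \le\ (1+50s)\,\frac d\tau\left(\log\frac1\varepsilon+3\log\frac ds\right). \tag{1.3}$$

The left side is Kahan's bound. The choice $s=1/50$ gives $T=O(d\kappa_F\log(2d/\varepsilon))$. Apart from the logarithm, this improves on the randomized bound when $\kappa_F\gg d$.

For full column rank, we also prove that $O(n/\sigma)$ steps halve the error for any one right-hand side, and that $O(n\|A^\dagger\|_F\log^2(2n))$ steps halve it for all right-hand sides. In the worst case these counts are optimal, the second up to the logarithms. Both ingredients are necessary in general. Linear dependence on $1/\sigma$ fails for some matrices if $\omega$ is bounded away from 2, and also, for $n\ge3$, if the schedule has a bounded period.

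The schedule is generated by a random process acting on a Gaussian test matrix. Two tools are borrowed. Jump rates equal to the positive part of a quantity that changes sign at the jump are familiar from nonreversible samplers such as the zig-zag process [1]. The comparison of a path with its time reversal is the argument behind the fluctuation theorems of Crooks [3] and Seifert [10]. We were also guided by the Carne–Varopoulos principle [2], [15] that a reversible random walk can be shortened to roughly the square root of its length. The proofs below are self-contained.

Section 2 sets up the iteration, and section 3 constructs the schedule. Section 4 contains the convergence theorems, section 5 the lower bounds, and section 6 the conclusions.

## 2. Framework for NR-SOR with a schedule.

We write $(x,y)=x^Ty$. Given a schedule $i_1,\dots,i_T\in\{1,\dots,n\}$, the method is as follows.

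**Algorithm 2.1** NR-SOR method with a schedule

1. *Take an initial vector $x$ and set $r=b-Ax$.*
2. *For $j=1,2,\dots,T$, Do*
3. $\quad i=i_j,\quad\delta=\omega(r,a_i)$
4. $\quad x_i=x_i+\delta,\quad r=r-\delta a_i$
5. *EndDo*

Let $\bar r$ denote the component of $r$ in the range $\mathcal R(A)$. Then $\bar r=A(x_*-x)$ for any solution $x_*$ of (1.1). We call $\|\bar r\|_2$ the *error*. Each step multiplies $\bar r$ by

$$G_i=I-\omega a_ia_i^T,$$

so the whole schedule multiplies it by

$$Z=G_{i_T}\cdots G_{i_1}.$$

We regard these as operators on $\mathcal R(A)$, which we identify with $\mathbf R^d$ through an orthonormal basis. The matrix $G_i$ multiplies $a_i$ by $-q$ and fixes its orthogonal complement. Hence $\|G_i\|_2\le1$ and $|\det G_i|=q$, and Kahan's argument [4] gives the following.

**THEOREM 2.1.** *Every schedule of length $T$ satisfies $\|Z\|_2\ge q^{T/d}$. In particular, $\|Z\|_2\le\varepsilon$ requires $T\ge(d/\tau)\log(1/\varepsilon)$.*

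*Proof.* $\|Z\|_2^d\ge|\det Z|=q^T$. □

The same matrices govern the error of the NE-SOR (relaxed Kaczmarz) method for a consistent system with rows $a_i^T$. They also govern SOR, in the energy seminorm, for any consistent symmetric positive semidefinite system with unit diagonal, since its matrix can be written as $A^TA$. Our bounds on $Z$ therefore apply to these methods as well.

## 3. Construction of the schedule.

### 3.1. Effect of one step.

Let $S=\sum_ia_ia_i^T$, which is positive definite on $\mathbf R^d$, and put $\ell_i=a_i^TS^{-1}a_i$. Then

$$\sum_{i=1}^n\ell_i=d,\qquad0<\ell_i\le\sigma^{-2},$$

and all $\ell_i$ equal 1 if $d=n$. For $Y\in\mathbf R^{d\times k}$, define the vectors $y_i=Y^Ta_i$ and $z_i=Y^TS^{-1}a_i$, and the quadratic forms

$$f(Y)=\|Y\|_F^2,\qquad g(Y)=\sum_i\ell_i\|y_i\|_2^2,$$

$$h(Y)=\operatorname{tr}(Y^TS^{-1}Y)=\sum_i\|z_i\|_2^2,\qquad\xi_i(Y)=(y_i,\,z_i-\ell_iy_i).$$

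Note that $h\le f/\sigma^2$. Since $\sum_i(y_i,z_i)=\operatorname{tr}(Y^TSS^{-1}Y)=f$, we have

$$\sum_i\xi_i=f-g. \tag{3.1}$$

Replacing $Y$ by $G_iY$ changes $y_i$ to $-qy_i$ and $z_i$ to $z_i-\omega\ell_iy_i$. This leaves $z_i-\ell_iy_i$ unchanged, so

$$\xi_i(G_iY)=-q\,\xi_i(Y). \tag{3.2}$$

For $Y'=(I-\theta a_ia_i^T)Y$, direct expansion gives

$$f(Y')-f(Y)=-\theta(2-\theta)\|y_i\|_2^2, \tag{3.3}$$

$$\begin{aligned}h(Y')-h(Y)&=-2\theta(y_i,z_i)+\theta^2\ell_i\|y_i\|_2^2\\&=-2\theta\xi_i-\theta(2-\theta)\ell_i\|y_i\|_2^2 .\end{aligned} \tag{3.4}$$

We use these formulas for a single step $G_i$, where $\theta=\omega$, and for a double step $G_i^2$, where $\theta=1-q^2$.

### 3.2. Random generation of the indices.

Write $\xi^+=\max(\xi,0)$ and $\xi^-=\max(-\xi,0)$, and put $\beta=2/(1-q^4)$. The following process runs in a continuous time variable $u$. Its parameters are a matrix $X\in\mathbf R^{d\times k}$, a number $\lambda\in[0,1)$, and a final time $t>0$.

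**Algorithm 3.1** Generation of a schedule

1. *Obtain $Y_0$ by adding independent standard normal variables to the entries of $X$.*
2. *Start with the empty schedule and $Z_0=I$.*
3. *For $0\le u\le t$, with $Y_u=e^{\lambda u}Z_uY_0$, Do*
4. $\quad$ *For each $i$, at rate $\xi_i^+(Y_u)$, append $i$ and replace $Z_u$ by $G_iZ_u$.*
5. $\quad$ *For each $i$, at rate $\beta\ell_i$, append $i,i$ and replace $Z_u$ by $G_i^2Z_u$.*
6. *EndDo*

The two kinds of event have different roles. The double steps reduce $f$ at a rate proportional to $g$, so they are ineffective when $g\ll f$. In that situation, (3.1) and (3.2) force the single steps to expand volume in $\mathbf R^{d\times k}$. This cannot continue for long while $Y_u$ stays bounded. On the other hand, single steps occur at rate $\sum_i\xi_i^+$ and reduce $h$ at a rate of at least $2\sum_i(\xi_i^+)^2$. Their number is therefore controlled by the square root of $h$, which is the source of the acceleration.

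Since $\|Y_u\|_F\le e^{\lambda t}\|Y_0\|_F$, the total rate is bounded by a constant times $1+\|Y_0\|_F^2$. Thus there are finitely many events, and all the expectations below are finite.

Let $T$ be the length of the resulting schedule, let $N$ be the number of events in line 4, and put $\nu=\mathbf EN$. For a function $\varphi$ on $\mathbf R^{d\times k}$, write

$$\langle\varphi\rangle=\mathbf E\int_0^t\varphi(Y_u)\,du .$$

Then $\nu=\langle\sum_i\xi_i^+\rangle$ and $\mathbf ET=\nu+2\beta dt$. Since $2\beta\tau=4\tau/(1-e^{-4\tau})\le1+4\tau$,

$$\mathbf ET\le\nu+(1+4\tau)\,dt/\tau . \tag{3.5}$$

For a quadratic form $\varphi$, Dynkin's formula reads $\mathbf E\varphi(Y_t)-\mathbf E\varphi(Y_0)=\langle\mathcal L\varphi\rangle$, where

$$\mathcal L\varphi(Y)=2\lambda\varphi(Y)+\sum_i\xi_i^+(Y)\,[\varphi(G_iY)-\varphi(Y)]+\beta\sum_i\ell_i\,[\varphi(G_i^2Y)-\varphi(Y)] .$$

By (3.3), a single step does not increase $f$, and a double step decreases it by $(1-q^4)\|y_i\|_2^2$. Hence $\mathcal Lf\le2\lambda f-2g$, and

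$$\mathbf Ef(Y_t)+2\langle g\rangle\le\|X\|_F^2+dk+2\lambda\langle f\rangle . \tag{3.6}$$

### 3.3. Expansion of volume.

The next estimate does not involve the singular values of $A$.

**LEMMA 3.1.** *Algorithm 3.1 satisfies*

$$(1-\lambda)\langle f\rangle\le\tfrac12\|X\|_F^2+(1-\lambda+4\tau)\,dkt+2\tau k\nu . \tag{3.7}$$

*Proof.* A *history* $\gamma$ is a finite list of event times $0<u_1<\dots<u_p<t$ together with labels $\alpha_1,\dots,\alpha_p$. The label $(i,1)$ denotes a single step and $(i,2)$ a double step. Integration over $\gamma$ means summing over $p$ and the labels and integrating over the times.

The history and $Y_0$ determine the path $Y_u$, which we take to be right-continuous. Given $Y_0$, the history has density

$$P(\gamma\mid Y_0)=\prod_{j=1}^pR_{\alpha_j}(Y_{u_j-})\ \exp\Big(-\int_0^t\sum_\alpha R_\alpha(Y_u)\,du\Big),$$

where $R_{(i,1)}=\xi_i^+$ and $R_{(i,2)}=\beta\ell_i$.

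Now define a second process. It starts from a given matrix at time $t$ and runs backward to time 0, undoing the dilation between events. It applies $G_i^{-1}$ at rate $R^*_{(i,1)}=\xi_i^-$, and $G_i^{-2}$ at rate $R^*_{(i,2)}=\beta\ell_i$. If it starts from $Y_t$ and has history $\gamma$, it retraces the forward path. The density of this history is

$$P^*(\gamma\mid Y_t)=\prod_{j=1}^pR^*_{\alpha_j}(Y_{u_j})\ \exp\Big(-\int_0^t\sum_\alpha R^*_\alpha(Y_u)\,du\Big).$$

For every starting matrix $Y$ we have $\int P^*(\gamma\mid Y)\,d\gamma\le1$, since this integral is the probability that the backward process has finitely many events.

By (3.2), $\xi_i^-(G_iY)=q\,\xi_i^+(Y)$. By (3.1), $\sum_\alpha(R_\alpha-R^*_\alpha)=f-g$. Therefore, wherever $P>0$,

$$\frac{P^*(\gamma\mid Y_t)}{P(\gamma\mid Y_0)}=q^N\exp\int_0^t(f-g)(Y_u)\,du . \tag{3.8}$$

For fixed $\gamma$, the map $Y_0\mapsto Y_t$ is linear on $\mathbf R^{d\times k}$, and its determinant has modulus

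$$J(\gamma)=e^{\lambda dkt}q^{kT}.$$

Let $\phi$ be the standard Gaussian density on $\mathbf R^{d\times k}$, and put

$$W=\frac{\phi(Y_t)\,P^*(\gamma\mid Y_t)\,J(\gamma)}{\phi(Y_0-X)\,P(\gamma\mid Y_0)} .$$

The denominator is the joint density of $(Y_0,\gamma)$. Changing variables from $Y_0$ to $Y_t$ for each $\gamma$, we obtain

$$\mathbf EW\le\iint\phi(Y)\,P^*(\gamma\mid Y)\,dY\,d\gamma\le1 .$$

Jensen's inequality gives $\mathbf E\log W\le0$. By (3.8) and $\mathbf E\|Y_0-X\|_F^2=dk$, this means

$$\langle f\rangle-\langle g\rangle\le\tfrac12\mathbf Ef(Y_t)-\tfrac12dk-\lambda dkt+\tau(k\,\mathbf ET+\nu).$$

Bound $\mathbf Ef(Y_t)$ by (3.6). The terms $\langle g\rangle$ cancel, leaving

$$(1-\lambda)\langle f\rangle\le\tfrac12\|X\|_F^2-\lambda dkt+\tau(k\,\mathbf ET+\nu).$$

Now (3.5) and $k+1\le2k$ give (3.7). □

### 3.4. Number of single steps.

**LEMMA 3.2.** *Let $\Gamma=(2f+4g)/\sigma^2$. Then Algorithm 3.1 satisfies*

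$$\nu^2\le\frac{nt}{2\omega}\big(\mathbf Eh(Y_0)+2\lambda\langle h\rangle+\langle\Gamma\rangle\big). \tag{3.9}$$

*If $d=n$, the same inequality holds with $\Gamma=2g$.*

*Proof.* Put $\theta=1-q^2$, so that $\theta\le1$ and $\beta\theta\le2$. By (3.4), the double steps contribute

$$\beta\theta\sum_i\big(-2\ell_i(y_i,z_i)+\theta\ell_i^2\|y_i\|_2^2\big) \tag{3.10}$$

to $\mathcal Lh$. Each summand is at most $\|z_i\|_2^2+2\ell_i^2\|y_i\|_2^2$. Hence (3.10) is at most $2h+4g/\sigma^2\le(2f+4g)/\sigma^2$. If $d=n$, then (3.10) equals $\beta\theta(-2f+\theta g)$, which is at most $2g$.

By (3.4) again, a single step changes $h$ by at most $-2\omega\xi_i$. Thus, in both cases,

$$\mathcal Lh\le2\lambda h-2\omega\sum_i(\xi_i^+)^2+\Gamma .$$

Since $h(Y_t)\ge0$, Dynkin's formula gives

$$2\omega\Big\langle\sum_i(\xi_i^+)^2\Big\rangle\le\mathbf Eh(Y_0)+2\lambda\langle h\rangle+\langle\Gamma\rangle .$$

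Finally, $\nu^2\le nt\,\langle\sum_i(\xi_i^+)^2\rangle$ by the Cauchy–Schwarz inequality. □

## 4. Convergence analysis.

### 4.1. Problems of arbitrary rank.

We first take $X=0$ and $\lambda$ close to 1. A bound on $Y_u$ then means that $Z_u$ decays at about the rate $e^{-\lambda u}$.

**THEOREM 4.1.** *Let $A$ have unit columns and rank $d$. Let $1<\omega<2$ satisfy $s=\tau\kappa_F\le1/50$, and let $0<\varepsilon<1$. Then there is a schedule with $\|Z\|_2\le\varepsilon$ and*

$$T\le(1+50s)\,\frac d\tau\left(\log\frac1\varepsilon+3\log\frac ds\right). \tag{4.1}$$

*In particular, for $\omega=1+\exp(-1/(50\kappa_F))$,*

$$T\le100\,d\,\kappa_F\left(\log\frac1\varepsilon+3\log(50d)\right).$$

*Proof.* Run Algorithm 3.1 with

$$X=0,\qquad k=d+2,\qquad\lambda=1-16s,\qquad t=\frac1{1-17s}\log\frac{d^3}{s^3\varepsilon}.$$

Note that $k\le3d$, $t\ge1$, $\tau\le s$ and $\omega\ge3/2$.

We begin with the length. We have $\mathbf Eh(Y_0)\le dk/\sigma^2$ and $\langle h\rangle\le\langle f\rangle/\sigma^2$. Also, (3.6) gives $\langle g\rangle\le dk/2+\langle f\rangle$. Hence Lemma 3.2 yields

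$$\nu^2\le\frac{\kappa_F^2\,t}{3}\big(3dk+8\langle f\rangle\big).$$

Write $\langle f\rangle=c\,dkt$. It follows that

$$\nu\le\kappa_F\,dt\,\sqrt{3+9c}. \tag{4.2}$$

Insert this in (3.7) and divide by $16s\,dkt$ to obtain

$$c\le\frac54+\frac18\sqrt{3+9c}.$$

Since $c$ is finite, this implies $c\le2$. Then (4.2) gives $\nu\le5\kappa_Fdt$, and (3.5) gives

$$\mathbf ET\le(1+9s)\,dt/\tau . \tag{4.3}$$

Next we bound the norm. The quantity $\|Z_uY_0\|_F$ is nonincreasing in $u$. Restricting the integral in $\langle f\rangle$ to $[t-1,t]$, we find

$$\mathbf E\|Z_tY_0\|_F^2\le2dkt\,e^{-2\lambda(t-1)} .$$

Each diagonal entry of $(Y_0Y_0^T)^{-1}$ is the reciprocal of the squared distance from one row of $Y_0$ to the span of the others. This squared distance is a $\chi^2$ variable with $k-d+1=3$ degrees of freedom, and its reciprocal has mean 1. Thus $\mathbf E\|Y_0^\dagger\|_F^2=d$.

Almost surely $Z_t=(Z_tY_0)Y_0^\dagger$. The Cauchy–Schwarz inequality and $\sqrt t\le s^{-1/2}e^{st}$ therefore give

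$$\mathbf E\|Z_t\|_2\le d\sqrt{2kt}\;e^{-\lambda(t-1)}\le7d^{3/2}s^{-1/2}e^{-(1-17s)t}\le\frac{s\varepsilon}4 .$$

By Markov's inequality, $\|Z_t\|_2>\varepsilon$ has probability at most $s/4$. By (4.3), the event $T>(1+s)(1+9s)\,dt/\tau$ has probability at most $1/(1+s)\le1-3s/4$. So with probability at least $s/2$ neither event occurs. Since

$$(1+s)(1+9s)\le(1+50s)(1-17s)\qquad\text{for }0<s\le1/50,$$

the schedule then satisfies (4.1). □

Theorems 2.1 and 4.1 prove (1.3). By taking $\varepsilon$ small and repeating the schedule, we obtain a stationary iteration whose convergence factor per $d$ steps is at most $(\omega-1)^\vartheta$, for any prescribed $\vartheta<1/(1+50s)$. This is the counterpart, for arbitrary matrices, of Young's factor $\omega-1$.

The proof is constructive. Between events, each rate is a constant or a constant multiple of $e^{2\lambda u}$, so the next event can be sampled exactly. A run can be abandoned once it exceeds (4.1), and at most $2/s$ runs are needed on average. In exact arithmetic, the expected cost is polynomial in $m$, $n$, $1/\tau$ and $\log(1/\varepsilon)$. However, the construction uses $S^{-1}$, so it costs more than solving (1.1) directly.

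### 4.2. Full-rank problems.

Suppose that $d=n$. The restriction on $\omega$ can then be weakened if there is only one right-hand side, or if few singular values are close to $\sigma$. Define

$$\Phi_k=\Big(\sum_{j=1}^k\sigma_{n+1-j}^{-2}\Big)^{1/2},\qquad1\le k\le n .$$

Thus $\Phi_1=1/\sigma$ and $\Phi_n=\|A^\dagger\|_F$. The sequence $\Phi_k^2/k$ is nonincreasing. Moreover, $\Phi_n^2\ge n$ because $\sum_j\sigma_j^2=n$. Consequently,

$$k\le\frac kn\,\Phi_n^2\le\Phi_k^2 . \tag{4.4}$$

**LEMMA 4.2.** *Let $\operatorname{rank}A=n$, and let $V\in\mathbf R^{n\times k}$ have orthonormal columns. If $\tau\Phi_k\le1$ or $\tau\Phi_k^2\le k$, then there is a schedule with $T\le3000\,n/\tau$ and $\|ZV\|_F^2\le k/2$.*

*Proof.* In both cases $\tau\le1$ by (4.4). Also $h(V)\le\Phi_k^2$, since $\Phi_k^2$ is the sum of the $k$ largest eigenvalues of $S^{-1}$.

First suppose that $\tau\Phi_k\le1$. Run Algorithm 3.1 with $X=\sqrt{120n}\,V$, $\lambda=0$ and $t=121$. By (4.4) and (3.6),

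$$\mathbf Eh(Y_0)=h(X)+k\Phi_n^2\le tn\Phi_k^2,\qquad2\langle g\rangle\le tnk\le tn\Phi_k^2 .$$

Lemma 3.2 with $\Gamma=2g$ gives $\nu\le nt\Phi_k\le nt/\tau$. Lemma 3.1 and (3.5) then give

$$\langle f\rangle\le60nk+5nkt+2nkt\le8nkt,\qquad\mathbf ET\le6nt/\tau=726\,n/\tau .$$

Since $f(Y_u)$ is nonincreasing, $\mathbf Ef(Y_t)\le8nk$. From $\|Z_tX\|_F\le\|Y_t\|_F+\|Y_0-X\|_F$ we obtain

$$\mathbf E\|Z_tV\|_F^2\le\frac{(\sqrt8+1)^2nk}{120n}\le\frac k8 .$$

By Markov's inequality, both required bounds hold with probability at least $1/2$.

Now suppose that $\tau\Phi_k^2\le k$. Here we take $T=\lceil3n/\tau\rceil$ independent, uniformly distributed indices. Put $F=h+\omega f/(2-\omega)$. By (3.3) and (3.4), a step with index $i$ changes $F$ by $-2\omega(y_i,z_i)$, whose mean over $i$ is $-2\omega f/n$. Summing over the steps, and using $F\ge0$ and the monotonicity of $f$, we get

$$T\,\mathbf E\|ZV\|_F^2\le\frac{nF(V)}{2\omega}\le\frac{n\Phi_k^2}2+\frac{nk}{2(2-\omega)}\le\frac{3nk}{2\tau}.$$

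The last inequality uses $2-\omega=1-e^{-\tau}\ge\tau/2$. Hence some realization has $\|ZV\|_F^2\le k/2$. □

**THEOREM 4.3.** *Let $A$ have unit columns and rank $n$, and let $1<\omega<2$ and $0<\varepsilon<1$.*

(a) *Suppose that $\tau\le\sigma$. For each right-hand side and initial vector, there is a schedule, depending on them, that reduces the error by the factor $\varepsilon$ and has length*

$$T\le3000\,\frac n\tau\,\big\lceil2\log_2(1/\varepsilon)\big\rceil .$$

(b) *Suppose that $\tau\Phi_{k_0}\le1$ for $k_0=\min\{n,\lceil1/\tau\rceil\}$. This holds in particular if $\tau\|A^\dagger\|_F\le1$. Then there is a schedule with $\|Z\|_2\le\varepsilon$ and*

$$T\le3000\,\frac n\tau\,\big\lceil2(1+\log n)\log(n/\varepsilon^2)\big\rceil .$$

*Proof.* For (a), apply Lemma 4.2 repeatedly with $k=1$ and $V=\bar r/\|\bar r\|_2$. Each application at least halves the squared error.

For (b), observe that Lemma 4.2 applies for every $k$. If $k\le k_0$, then $\tau\Phi_k\le1$. If $k>k_0$, then $k_0\ge1/\tau$, and so $\Phi_k^2/k\le\Phi_{k_0}^2/k_0\le1/\tau$.

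Let $Z$ be the product constructed so far, with singular values $\mu_1\ge\dots\ge\mu_n$. Choose $k$ to maximize $k\mu_k^2$. Then

$$\|Z\|_F^2\le k\mu_k^2\sum_{j=1}^n\frac1j\le k\mu_k^2(1+\log n).$$

Let $V$ consist of the first $k$ left singular vectors of $Z$, and let $Z'$ be the product that Lemma 4.2 gives for $V$. Both $D=I-Z'^TZ'$ and $ZZ^T-\mu_k^2VV^T$ are positive semidefinite. Therefore

$$\|Z\|_F^2-\|Z'Z\|_F^2=\operatorname{tr}(DZZ^T)\ge\mu_k^2\operatorname{tr}(V^TDV)\ge\frac{k\mu_k^2}2\ge\frac{\|Z\|_F^2}{2(1+\log n)} .$$

Starting from $\|I\|_F^2=n$, we reach $\|Z\|_F\le\varepsilon$ after $\lceil2(1+\log n)\log(n/\varepsilon^2)\rceil$ such stages. □

With $\tau=\sigma$, part (a) gives $O(n/\sigma)$ steps per halving of the error, as in Young's theory. Part (b) gives the same count for all right-hand sides, up to $\log^2(2n)$, whenever $\|A^\dagger\|_F=O(1/\sigma)$. This condition concerns only the singular values, and is independent of the nonzero pattern and the signs of $A^TA$.

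### 4.3. Use as an inner iteration.

Fix a schedule, and let $Bc$ be the output of Algorithm 2.1 with right-hand side $c$ and initial vector zero. Then $B\in\mathbf R^{n\times m}$ is a fixed linear map. The BA-GMRES method is GMRES applied to $BAx=Bb$.

**COROLLARY 4.4.** *Let $A$ have unit columns and any rank, and let $B$ be defined by a schedule of length $T$ with $\|Z\|_2\le1/2$. By Theorem 4.1, one may take $T=O(d\kappa_F\log(2d))$. Then, in exact arithmetic and for all $b$ and $x_0$, BA-GMRES does not break down before reaching a solution of (1.1), and its $j$th iterate satisfies*

$$\|\bar r_j\|_2\le4T\sqrt n\;2^{-j}\,\|\bar r_0\|_2 .$$

*Proof.* The map $B$ vanishes on $\mathcal R(A)^\perp$, and $AB=I-Z$ on $\mathcal R(A)$. So $B$ is injective on $\mathcal R(A)$, and the restriction of $BA$ to its invariant subspace $\mathcal R(B)$ is similar to the nonsingular matrix $I-Z$. The Krylov subspaces lie in $\mathcal R(B)$. Hence GMRES stops only when $Br_j=0$, that is, when $\bar r_j=0$.

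Comparison with the residual polynomial $(1-z)^j$ gives $\|Br_j\|_2\le\|BZ^j\bar r_0\|_2$. Each step changes $x$ by at most twice the norm of the initial residual, so $\|B\|_2\le2T$. Finally, $\|\bar r_j\|_2\le2\|ABr_j\|_2\le2\sqrt n\,\|Br_j\|_2$. □

## 5. Lower bounds.

In this section, the $j$th step may use its own relaxation parameter $\omega_j\in[0,2]$. We write $\mathbf 1=(1,\dots,1)^T$.

### 5.1. Number of steps.

**THEOREM 5.1.** *Let $A$ have unit columns, and let $v$ be a unit left singular vector for $\sigma$. Suppose that a schedule of length $T$ satisfies $\|Zv\|_2\le1/2$.*

(a) *For every such $A$, $T\ge1/(4\sigma)$.*

(b) *Let $n\ge2$, $0<\sigma\le1/8$, and*

$$A^TA=(1+\alpha)I-\alpha\mathbf 1\mathbf 1^T,\qquad\alpha=\frac{1-\sigma^2}{n-1}. \tag{5.1}$$

*Then $T\ge n/(24\sigma)$. If, in addition, all $\omega_j\le\omega<2$, then*

$$T\ge\frac{2-\omega}{4\omega}\,\frac n{\sigma^2}. \tag{5.2}$$

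*Proof.* Start from $\bar r=v$. The norm of $\bar r$ never exceeds 1, and $(v,\bar r)$ must decrease by at least $1/2$. Since $|(v,a_i)|\le\|A^Tv\|_2=\sigma$, one step changes $(v,\bar r)$ by at most $2\sigma$. This proves (a).

The matrix (5.1) has unit diagonal. Its eigenvalues are $\sigma^2$, with eigenvector $\mathbf 1$, and $1+\alpha$. We may therefore take $A^Tv=\sigma\mathbf 1/\sqrt n$.

Let $p=\lfloor n/2\rfloor$. During at most $p$ consecutive steps, $\bar r$ changes by a vector $Aw$, where $w$ has at most $p$ nonzero entries. Then

$$4\ge\|Aw\|_2^2\ge(1+\alpha-\alpha p)\|w\|_2^2\ge\tfrac12\|w\|_2^2,$$

and so $|(v,Aw)|\le\sigma\sqrt{p/n}\,\|w\|_2\le2\sigma$. It follows that $\lceil T/p\rceil\ge1/(4\sigma)$, whence $T\ge p/(8\sigma)\ge n/(24\sigma)$.

For (5.2), let $\delta_j$ be the increment in step $j$. This step decreases $\|\bar r\|_2^2$ by at least $\delta_j^2(2-\omega)/\omega$. Thus $\sum_j\delta_j^2\le\omega/(2-\omega)$, and

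$$\frac12\le\frac\sigma{\sqrt n}\sum_j|\delta_j|\le\sigma\sqrt{\frac{T\omega}{n(2-\omega)}} .\qquad\square$$

By (a) and Theorem 4.1, for fixed $n$ the least length of a schedule with $\|Z\|_2\le1/2$ is of exact order $1/\sigma$ for every matrix.

By (b), the count $O(n/\sigma)$ from Theorem 4.3(a) is optimal in the worst case. If also $\sigma\le n^{-1/2}$, then (5.1) gives $\|A^\dagger\|_F\le\sqrt2/\sigma$. So the count $O(n\|A^\dagger\|_F\log^2(2n))$ from Theorem 4.3(b) is optimal up to the logarithms. Finally, (5.2) shows that for this matrix no schedule avoids the order $\sigma^{-2}$ while $\omega$ stays away from 2.

### 5.2. Length of the period.

The next result uses the matrix with equal off-diagonal entries, a known difficult case for cyclic coordinate descent [13]. We write $\rho$ for the spectral radius.

**THEOREM 5.2.** *Let $n\ge3$, $0<\sigma<1$ and $A^TA=\sigma^2I+(1-\sigma^2)\mathbf 1\mathbf 1^T$. Every schedule of length $T$ satisfies*

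$$1-\rho(Z)\le3T^2\sigma^{2-2/n}.$$

*If the schedule is a permutation of the columns, then $1-\rho(Z)\le3\sigma^{2-2/n}$.*

*Proof.* Let $e_i$ be the $i$th coordinate vector. For $c\in\mathbf R^n$, let $Cc$ be the result of the steps

$$x\leftarrow x+\omega_j\big(c_i-(A^TAx)_i\big)e_i,\qquad i=i_j,$$

started from zero. Then $I-Z=ACA^T$ on $\mathcal R(A)$, so $\det(I-Z)=\det C\,\det(A^TA)$. We have $\det(A^TA)\le n\sigma^{2n-2}$ and $n^{1/n}\le3/2$. Hence $Z$ has an eigenvalue $\mu$ with

$$1-\rho(Z)\le|1-\mu|\le\tfrac32\,|\det C|^{1/n}\sigma^{2-2/n}.$$

For a permutation, $C$ is triangular in the order of the schedule and has diagonal entries $\omega_j$. So $|\det C|^{1/n}\le2$.

In general, a step with $c=0$ does not increase $\|Ax\|_2$, and changes $x$ by at most $2\|Ax\|_2$. After $j$ such steps, the image of $e_i$ therefore has norm at most $1+2j$. Superposition gives

$$|\det C|^{1/n}\le\|C\|_2\le\sum_{j=0}^{T-1}2(1+2j)=2T^2 .\qquad\square$$

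If $\|Z^p\|_2\le1/2$, then $p\,(1-\rho(Z))\ge1/2$. For this matrix, the total number of steps is thus at least $\sigma^{-2+2/n}/(6T)$. For fixed $n\ge3$, a total of $O(1/\sigma)$ steps requires a period of order at least $\sigma^{-1+2/n}$. In particular, no repeated permutation attains it, whatever relaxation parameters in $[0,2]$ are used.

## 6. Conclusions.

With a suitable schedule and one constant relaxation parameter, SOR needs a number of steps that is linear in $1/\sigma$ for every least squares problem, including inconsistent and rank-deficient ones. For small $(2-\omega)\kappa_F$, its asymptotic rate is within a factor $1+O((2-\omega)\kappa_F)$ of Kahan's limit. The schedule is independent of the right-hand side, so it defines a fixed inner-iteration preconditioner.

Two questions remain open. For full column rank and all right-hand sides, the worst-case length needed to halve the error, in terms of $n$ and small $\sigma$ alone, lies between the orders $n/\sigma$ and $n^{3/2}\log(2n)/\sigma$. We have not closed this gap. We also do not know whether a schedule of comparable quality can be found cheaply enough for practical use.
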